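# Multi-scale Sparsity Analysis for Semimartingale Price Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wavelet methods for high-frequency financial data rely on the log price having few large wavelet coefficients. Fan and Wang (2007) asked which price processes have sparse sample paths, in wavelets or in other bases. We answer this question for every semimartingale, with sparsity measured in $\ell^\tau$ for $2/3<\tau\le1$. Almost surely, a path that is sparse in any given basis or frame is also sparse in the Haar basis, and Haar sparsity is equivalent to an explicit condition on the quadratic variation. No independence, stationarity or regularity of volatility and jumps is assumed. The exponent $2/3$ is sharp. Accompanying inequalities relate wavelet coefficients, quadratic variation and Shannon's rate-distortion function without logarithmic loss. We apply them to square-integrable semimartingales observed with independent Gaussian microstructure noise. For $1/2\le\rho<2/3$, a model-free wavelet estimator of the price path has mean squared error $O(n^{-\rho})$ whenever the Bayes estimator based on the true model does. The upper limits of the two normalized risks agree up to a factor depending only on $\rho$. A real-time filter has the same property when the noise variance is known.

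## 1 Introduction

Prices recorded at high frequency mix continuous fluctuations, jumps and market microstructure noise. These components are visible at different time scales, which has made multi-scale methods a standard tool (Zhang, Mykland and Aït-Sahalia, 2005). Fan and Wang (2007) used wavelets to locate jumps and to construct a wavelet realized volatility. Their motivation was that a small number of wavelet coefficients should carry most of the information in the price. Among their open problems is the characterization of the log-price processes whose paths have sparse representations, under wavelets and under other bases.

Behind this problem is a practical question. A realistic price has stochastic volatility, leverage, and jumps whose intensity responds to the past. An analyst who knew this structure could design a basis for it, or compute the posterior mean of the price. How much is lost by ignoring the structure and using wavelets?

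Classical optimality theory for wavelets concerns the worst case over a function class (Donoho, 1993), so it allows a tailored method to do much better for a particular price model. Results for individual models use their special structure. Cohen and d'Ales (1997) treated piecewise stationary processes. Fageot, Unser and Ward (2020) bounded wavelet approximation rates for Lévy-driven processes by Blumenthal–Getoor indices, and Aziznejad and Fageot (2022) analyzed compound Poisson processes. Coding complexity was studied by Dereich (2008) for diffusions and by Aurzada and Dereich (2009) for Lévy processes. A recent preprint (arXiv:2612.46621) considers the coding of martingales at the Brownian rate, including codes that do not depend on the law. For Gaussian martingales the question reduces to the spectrum of a Kreĭn–Feller operator. That spectrum is governed by products of interval length and interval mass (Birman and Solomyak, 1967; Kesseböhmer and Niemann, 2022). We know of no comparison with all bases that covers general semimartingales.

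This paper gives such a comparison. Let $X$ be any semimartingale and let $2/3<\tau\le1$. Almost surely, the Haar coefficients of $X$ are in $\ell^\tau$ exactly when
$$
\sum_{I=(s,t]\ \text{dyadic}}\big\{(t-s)([X,X]_t-[X,X]_s)\big\}^{\tau/2}<\infty .
$$
When the series diverges, no basis or frame chosen in advance gives an $\ell^\tau$ expansion, even if it is chosen with full knowledge of the law of $X$. For $\tau\le2/3$ no orthonormal basis is universal in this sense. Under Gaussian noise and a second moment condition, the same quantities determine the Bayes risk for the latent price, for rates from $n^{-1/2}$ down to, but excluding, $n^{-2/3}$. A wavelet estimator attains that risk up to a constant factor, in the sense of upper limits.

There are two difficulties. First, a martingale can follow a complicated predictable path with high probability, compensating by rare large jumps. Large wavelet coefficients therefore need not be random. We show that such behavior is dominated by the contribution of coarser scales when $\tau>2/3$, and we prove a small-ball inequality for the remaining intervals. Second, the usual entropy comparison with an arbitrary basis loses a logarithm, which is the cost of naming the selected elements. We remove it by first using a coarse wavelet tree to confine the path to a subspace of small dimension.

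Section 2 describes the model. Sparsity is analyzed in Section 3 and estimation from noisy data in Section 4. Section 5 evaluates the criterion for jump-diffusion and pure-jump prices, and Section 6 concludes. Conditions and proofs are collected in Section 7.

## 2 Nonparametric price model

The observed log prices are
$$
Y_i=X_{i/n}+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$
where $\varepsilon_i$ is microstructure noise with variance $\eta^2$. The latent log price is a real càdlàg semimartingale on $[0,1]$,
$$
X_t=M_t+A_t ,\qquad V=|A_0|+\int_0^1|dA_t|. \tag{2}
$$
Here $M$ is a local martingale with $M_0=0$, and $A$ is adapted and of finite variation. The filtration $(\mathcal F_t)$ satisfies the usual conditions.

For a jump-diffusion with spot volatility $\sigma_t^2$, the quadratic variation over an interval $I=(s,t]$ is
$$
[X](I)=[X,X]_t-[X,X]_s=\int_I\sigma_u^2\,du+\sum_{u\in I}(\Delta X_u)^2 .
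$$
This is the integrated volatility plus the jump variation on $I$. Model (2) also allows jumps of infinite variation, jumps at fixed times, singular time changes, and arbitrary dependence among these features.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$.

## 3 Sparsity analysis

### 3.1 Wavelets and dictionaries

Let $\mathcal D_j$ consist of the intervals $((k-1)2^{-j},k2^{-j}]$, $k=1,\dots,2^j$, and let $\mathcal D=\bigcup_{j\ge0}\mathcal D_j$. The Haar basis consists of the constant $1$ and one normalized wavelet $h_I$ for each $I\in\mathcal D$. For $I=(s,t]$ define
$$
\theta_I=\langle X,h_I\rangle,\qquad 
\omega_I=|I|^{1/2}\sup_{u,v\in[s,t]}|X_u-X_v|,\qquad 
q_I=\{|I|\,[X](I)\}^{1/2}.
$$
Note that $|\theta_I|\le\omega_I$.

A *dictionary* is a nonrandom sequence $\phi=(\phi_i)$ in $L^2[0,1]$ such that $\|\sum c_i\phi_i\|^2\le\sum c_i^2$ for all $c\in\ell^2$. Equivalently, $\sum\langle f,\phi_i\rangle^2\le\|f\|^2$ for all $f$. After rescaling, orthonormal bases, Riesz bases, frames and their finite unions are all dictionaries. For a cost function $F$ put
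$$
\Gamma_F(x;\phi)=\inf\Big\{\sum_iF(|c_i|):\ x=\sum_ic_i\phi_i,\ c\in\ell^2\Big\},
$$
with $\inf\emptyset=\infty$. We call $x$ *$\tau$-sparse in $\phi$* if this is finite for $F(u)=u^\tau$.

To cover descriptions of the path that do not use a dictionary, we also consider the rate-distortion function in Lagrangian form,
$$
R_X(\lambda)=\inf_{\hat X}\big\{\mathcal I(X;\hat X)+\lambda^{-2}E\|X-\hat X\|^2\big\}.
$$
Here $\mathcal I$ is mutual information, and the infimum runs over all randomized reconstructions of $X$.

### 3.2 Comparison inequalities

Consider five measures of complexity:
$$
S_\theta=E\sum_{I\in\mathcal D}F(|\theta_I|),\qquad S_\omega=E\sum_{I\in\mathcal D}F(\omega_I),\qquad S_q=E\sum_{I\in\mathcal D}F(q_I),
$$
$$
S_*=\inf_\phi E\,\Gamma_F(X;\phi),\qquad S_R=\sum_{j\ge0}F(2^{-j})R_X(2^{-j}).
$$
The quantity $S_*$ is the cost in the best dictionary for the law of $X$.

**Theorem 1** *Assume Conditions (A1) and (A2) in Section 7. Thus $M$ is a martingale with $EM_1^2\le1$, and $F$ is a cost function with exponents $2/3<\tau\le1<p<2$ such that $\tau(1/2+1/p)>1$. If $S$ and $S'$ are any two of $S_\theta,S_\omega,S_q,S_*,S_R$, then*
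$$
S\le C\{S'+F(1)+EF(V)\},
$$
*where $C$ depends only on $\tau$ and $p$.*

Theorem 1 shows that the Haar basis is within a constant factor of the best dictionary, apart from a term measuring the overall size of the price. It applies to $F(u)=u^\tau$ for every $\tau\in(2/3,1]$, by taking $p$ near one. The comparison of $S_*$ with $S_q$ resembles the Burkholder–Davis–Gundy (BDG) inequality, with the sparsity of the path in place of its maximum.

### 3.3 Characterization of sparse paths

The semimartingale property survives conditioning on an event. Since Theorem 1 has no structural assumptions, it therefore gives a pathwise statement without moment conditions.

**Theorem 2** *Let $X$ be any semimartingale, $\phi$ any dictionary, and $2/3<\tau\le1$. Up to null sets,*
$$
\{X\text{ is }\tau\text{-sparse in }\phi\}\subset\Big\{\sum_Iq_I^\tau<\infty\Big\}=\Big\{\sum_I|\theta_I|^\tau<\infty\Big\}=\Big\{\sum_I\omega_I^\tau<\infty\Big\}.
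$$

Theorem 2 shows that, in this range, sparsity depends only on how integrated volatility and jump variation are distributed over time. Once that is known, the drift, the signs of the jumps and the dependence structure are irrelevant. The conclusion holds simultaneously for any countable library of dictionaries, so selecting from such a library after seeing the path does not help.

The Haar basis may be replaced by a periodized Daubechies basis. Indeed, each coefficient in that basis is at most a constant times a sum of boundedly many neighboring $\omega_I$. The exceptions are boundedly many boundary coefficients at each level $j$, which are $O(2^{-j/2})$.

The range of $\tau$ cannot be extended downward.

**Theorem 3** *For every orthonormal basis $\phi$ there are a function $f$ and a bounded martingale $X$ with the following properties. The function $f$ is not $\tau$-sparse in $\phi$ for any $\tau\le2/3$. With positive probability, $X=f$ on $[0,1]$ and $q_I=0$ for all $I$.*

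On this event the path has a one-term expansion in any basis containing $f/\|f\|$. Hence for $\tau\le2/3$ the quadratic variation criterion fails, and no orthonormal basis is best for all martingales.

## 4 Price estimation from noisy data

Let $n=2^J$ and $\lambda_n=\eta/\sqrt n$. The benchmark is the Bayes risk
$$
r_n=E\|X-E(X\mid Y_1,\dots,Y_n)\|^2 .
$$
It is the smallest risk available to someone who knows $\eta$ and the entire law of $X$. We compare it with two procedures that do not use this law.

### 4.1 Tree thresholding

Estimate the noise variance by $\hat\eta^2=(2n)^{-1}\sum_{i=2}^n(Y_i-Y_{i-1})^2$. Let $\mathcal P$ be a partition of $(0,1]$ into dyadic intervals of length at least $1/n$, and let $\bar Y_{\mathcal P,i}$ be the average of the data in the cell containing $i/n$. Choose $\hat{\mathcal P}$ to minimize
$$
\sum_{i=1}^n(Y_i-\bar Y_{\mathcal P,i})^2+96\,\hat\eta^2|\mathcal P|,
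$$
and let $\hat X_n$ be the resulting step function. This is the dyadic CART estimator of Donoho (1997), which keeps a tree of empirical Haar coefficients and discards the rest. It can be computed in $O(n)$ operations. The constant 96 is chosen to simplify the proof.

### 4.2 A real-time filter

Suppose $\eta$ is known. Let $\pi$ be the prior on step functions constructed in Lemma 3 of Section 7, with the Haar basis, $K=2$ and $\lambda=\lambda_n$. It draws a random tree and assigns integer multiples of $\lambda_n$ to the coefficients near that tree.

Interpolate the partial sums of the $Y_i$ linearly, and add $\eta$ times an independent Brownian bridge between consecutive integers. Given $X$, the resulting process satisfies
$$
dZ_u=x_{\lceil u\rceil}\,du+\eta\,dW'_u,\qquad 0\le u\le n, \tag{3}
$$
where $x_i=X_{i/n}$ and $W'$ is a Brownian motion. Let $g_u$ be the posterior mean of $x_{\lceil u\rceil}$ under $\pi$, given $Z$ up to time $u$. Define $\tilde X_n=\int_{i-1}^ig_u\,du$ on $((i-1)/n,i/n]$. The estimate of $X_{i/n}$ uses no observation after $Y_i$.

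### 4.3 Comparison with the Bayes estimator

Define
$$
N(\lambda)=\#\{I\in\mathcal D:q_I>\lambda\},\qquad \kappa_\gamma=\limsup_{\lambda\to0}\lambda^\gamma EN(\lambda)\in[0,\infty].
$$

**Theorem 4** *Assume Condition (A3) in Section 7, that is, $X$ is a square-integrable semimartingale and the noise is Gaussian and independent of $X$. Let $2/3<\gamma\le1$. If $e_n$ is any one of $r_n$, $E\|\hat X_n-X\|^2$ and $E\|\tilde X_n-X\|^2$, then*
$$
C_\gamma^{-1}\kappa_\gamma\le\limsup_{n=2^J\to\infty}\Big(\frac n{\eta^2}\Big)^{1-\gamma/2}e_n\le C_\gamma\,\kappa_\gamma ,
$$
*where $C_\gamma$ depends only on $\gamma$.*

Theorem 4 shows that, for $\rho=1-\gamma/2\in[1/2,2/3)$, knowledge of the true model improves the upper limit of $n^\rho$ times the risk by at most a constant factor. In particular, if any estimator has risk $O(n^{-\rho})$ or $o(n^{-\rho})$, then so do $\hat X_n$ and $\tilde X_n$. Neither procedure depends on $\rho$. The statement holds for each individual law of $X$, which is stronger than minimaxity over a class of laws.

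## 5 Applications

### 5.1 Prices with a diffusion component

For any semimartingale, let $\sigma_t^2$ be the density of the absolutely continuous part of $[X,X]$, and let $\Theta=\int_0^1\sigma_t^2dt$. For a jump-diffusion these are the spot and integrated volatility.

**Corollary 1** *Let $\phi$ be any dictionary. Almost surely on $\{\Theta>0\}$, the path is not $1$-sparse in $\phi$. Under (A3),*
$$
\tfrac12E\int_0^1|\sigma_t|\,dt\le\kappa_1\le4E\int_0^1|\sigma_t|\,dt .
$$

Thus positive integrated volatility rules out absolutely summable coefficients in every given dictionary. Under (A3), the upper limit of $n^{1/2}r_n$ is comparable to $\eta E\int|\sigma_t|dt$, whatever the jumps, the leverage or the roughness of the volatility.

### 5.2 Pure-jump prices

**Corollary 2** *Assume Condition (A4) in Section 7, that is, $X$ has no continuous martingale part and its small jumps have intensity comparable to that of a $\beta$-stable process, $1<\beta<2$. Put $\gamma=2\beta/(2+\beta)$. Almost surely, $X$ is $\tau$-sparse in the Haar basis for all $\tau>\gamma$. For each dictionary, it is almost surely not $\gamma$-sparse. If (A3) also holds, then $0<\kappa_\gamma<\infty$.*

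Within the bounds of (A4), the jump intensity may be asymmetric, self-exciting and discontinuous in time. Under (A3) and (A4), Theorem 4 shows that both procedures have risk $O(n^{-2/(2+\beta)})$ and that no estimator has risk of smaller order.

## 6 Conclusions

For $2/3<\tau\le1$, quadratic variation determines whether a semimartingale path is $\tau$-sparse, and the Haar basis finds any such sparsity that is present in another dictionary. The endpoint $2/3$ comes from drifts and jump compensators, which are predictable but can be irregular. For square-integrable prices with Gaussian noise, tree thresholding attains the Bayes risk up to a constant in the corresponding range of rates.

Theorem 4 compares upper limits and does not bound the ratio of the risks at every sample size. It concerns the price path, and we make no claim about improved estimation of integrated volatility. Sharp constants and extensions to dependent noise remain open.

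## 7 Technical conditions and proofs

The following conditions are used where indicated.

**(A1).** In (2), $M$ is a martingale with $EM_1^2\le1$.

**(A2).** The exponents satisfy $2/3<\tau\le1<p<2$ and $\tau(1/2+1/p)>1$. The function $F$ is positive on $(0,\infty)$ with $F(0)=0$. Moreover, $u^{-\tau}F(u)$ is nondecreasing and $u\mapsto F(u^{1/p})$ is concave.

**(A3).** In (2), $M$ is a martingale and $E(M_1^2+V^2)<\infty$. In (1), the $\varepsilon_i$ are i.i.d. $N(0,\eta^2)$ and independent of $X$, with $\eta>0$ fixed.

**(A4).** $X$ has no continuous martingale part, and its jump measure has compensator $\nu_t(dy)\,dt$. For some $\beta\in(1,2)$ and constants $c_1,c_2,x_0>0$,
$$
c_1x^{-\beta}\le\nu_t(\{|y|>x\})\le c_2x^{-\beta},\qquad 0<x\le x_0,\quad 0\le t\le1 .
$$

Until the end of the proof of Theorem 1, we assume (A1) and (A2), and constants $c,C$ depend only on $\tau$ and $p$. Condition (A2) gives
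$$
a^pF(u)\le F(au)\le a^\tau F(u)\quad(0<a\le1),\qquad 
E\{F(|Z|)\mid\mathcal G\}\le F\big(E(|Z|^p\mid\mathcal G)^{1/p}\big). \tag{4}
$$
In particular, $F(u+v)\le4F(u)+4F(v)$. The sets $\{c:\sum F(|c_i|)\le K\}$ are weakly compact in $\ell^2$, and their images under $c\mapsto\sum c_i\phi_i$ are closed. Hence $\Gamma_F(\cdot\,;\phi)$ is Borel measurable.

Let $\Pi_J$ be the orthogonal projection onto the functions that are constant on the cells of $\mathcal D_J$. Write $\mathcal D_{\le J}$ and $\mathcal D_{<J}$ for the corresponding unions of levels.

In Lemmas 1 and 2, $\omega_I$ and $q_I$ are computed from $M$. For $I=(s,t]$ put $\mathcal F_I=\mathcal F_s$ and $\|Z\|_I=E(|Z|^p\mid\mathcal F_I)^{1/p}$. Define
$$
\xi_I=|I|^{-1/2}\int_s^t(M_u-M_s)\,du=|I|^{1/2}\int_{(s,t]}\frac{t-u}{|I|}\,dM_u,
$$
$$
a_I=\|\xi_I\|_I,\qquad b_I=\|\omega_I\|_I,\qquad U_J=\sum_{I\in\mathcal D_{\le J}}EF(b_I).
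$$
Then $E(\xi_I\mid\mathcal F_I)=0$ and $|\xi_I|\le\omega_I$. The conditional BDG inequality gives
$$
c\,b_I\le\|q_I\|_I\le C\,b_I. \tag{5}
$$
If $I$ lies $d$ generations below $G$, then $\omega_I\le2^{-d/2}\omega_G$ and $q_I\le2^{-d/2}q_G$. By (4) and Doob's inequality,
$$
EF(b_I)\le2^{-d\tau/2}EF(b_G),\qquad EF(b_{(0,1]})\le CF(1). \tag{6}
$$
In particular, $U_J<\infty$.

Let $m_I$ be a conditional median of $\xi_I$ given $\mathcal F_I$. For constants $L$ and $\Lambda$, call $I$ *good* if
$$
P(|\xi_I-m_I|>a_I/8\mid\mathcal F_I)>1/L\qquad\text{and}\qquad b_I\le\Lambda a_I. \tag{7}
$$
This event belongs to $\mathcal F_I$. The first lemma shows that intervals whose size is due to rare events can be discarded.

**Lemma 1** *There are $L\ge256$ and $\Lambda\ge1$, depending only on $\tau$ and $p$, such that for all $J$,*
$$
U_J\le CS_q(M)+CF(1), \tag{8}
$$
$$
U_J\le C\sum_{I\in\mathcal D_{\le J}}E\big[F(a_I)1\{I\text{ good}\}\big]+CF(1). \tag{9}
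$$

**Proof.** Take $L=2^l\ge256$. We treat two cases together.

- In the first, $z_I=q_I$ and $E_I=\{q_I>\|q_I\|_I/2\}$.
- In the second, $z_I=|\xi_I|$ and $E_I=\{|\xi_I-m_I|>a_I/8\}$.

Put $\alpha_I=\|z_I\|_I$. Call $I$ *rare* if $P(E_I\mid\mathcal F_I)\le1/L$, and let $E_I'=E_I\cap\{I\text{ rare}\}$. We claim that
$$
P(E'_I\mid\mathcal F_I)\le1/L,\qquad \alpha_I1\{I\text{ rare}\}\le4\|z_I1_{E'_I}\|_I. \tag{10}
$$
The first inequality holds by definition. In the first case, the second inequality follows from the triangle inequality.

In the second case, $\xi_I$ is centered, so $\|\xi_I-m_I\|_I\ge a_I/2$. Hence $\|(\xi_I-m_I)1_{E_I}\|_I\ge3a_I/8$. Markov's inequality gives $|m_I|\le2a_I$, so on a rare interval $\|m_I1_{E_I}\|_I\le2a_IL^{-1/p}\le a_I/8$. Subtracting proves (10).

Fix $G\in\mathcal D$, and list its descendants $l$ generations below as $I_1,\dots,I_L$, from left to right. In the spirit of Davis (1970), introduce the running maximum $Z_k=\max_{i\le k}z_{I_i}^p$, with $Z_0=0$. Then
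$$
z_{I_k}^p1_{E'_{I_k}}\le(Z_k-Z_{k-1})+Z_{k-1}1_{E'_{I_k}},
$$
and $Z_{k-1}$ is $\mathcal F_{I_k}$-measurable. Summing over $k$ and using (10) and (5), we obtain
$$
E\Big[\sum_k\alpha_{I_k}^p1\{I_k\text{ rare}\}\,\Big|\,\mathcal F_G\Big]\le2\cdot4^pE(Z_L\mid\mathcal F_G)\le CL^{-p/2}b_G^p .
$$
Apply Jensen's inequality to the concave function $F(u^{1/p})$, averaging also over $k$. With $\delta=\tau(1/2+1/p)-1>0$, this gives
$$
E\Big[\sum_kF(\alpha_{I_k})1\{I_k\text{ rare}\}\,\Big|\,\mathcal F_G\Big]\le LF(CL^{-1/2-1/p}b_G)\le CL^{-\delta}F(b_G).
$$
Sum over $G$, and bound the first $l$ levels by (6). The result is
$$
\sum_{I\in\mathcal D_{\le J}}E\big[F(\alpha_I)1\{I\text{ rare}\}\big]\le CL^{-\delta}U_J+C_LF(1), \tag{11}
$$
where $C$ does not depend on $L$.

In the first case, (5) gives $U_J\le C\sum EF(\alpha_I)$. If $I$ is not rare, then $F(\alpha_I)\le4L\,E\{F(q_I)\mid\mathcal F_I\}$. For large $L$, the multiple of $U_J$ coming from (11) can be moved to the left side. This proves (8).

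For the second case, we first show that
$$
U_J\le C\sum_{I\in\mathcal D_{\le J}}EF(a_I)+CF(1). \tag{12}
$$
Suppose $I$ is the left half of $G$. Then $\mathcal F_I=\mathcal F_G$, and the weight in the stochastic integral defining $\xi_G$ is at least $1/2$ on $I$. Since $p>1$, the BDG and Doob inequalities give $a_G\ge c\|q_I\|_I\ge c\,b_I$.

For a general $I$, consider the largest dyadic interval with the same right endpoint. It is either $(0,1]$ or a left half, and at each depth it has exactly one descendant with that endpoint. Summing (6) along these chains proves (12).

Intervals with $b_I>\Lambda a_I$ contribute at most $\Lambda^{-\tau}U_J$ to the sum in (12). Rare intervals are controlled by (11), and all other intervals are good. Taking $L$ and $\Lambda$ large proves (9). ∎

We keep these values of $L$ and $\Lambda$. The next lemma shows that good intervals carry information.

**Lemma 2** *For all $J$, $\ U_J\le CS_R(\Pi_JM)+CF(1)$.*

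**Proof.** Choose an integer $d\ge1$ with $2^{-dp/2}(2\Lambda)^p\le1/(2L)$. Fix $\lambda>0$ and a residue class modulo $d$. Call $I\in\mathcal D_{\le J}$ *active* if its level is in that class, it is good, and $\lambda<a_I\le2\lambda$. Call it *terminal* if it is active and has no active proper dyadic subinterval. Terminal intervals are disjoint. Let $T$ be their number.

Suppose $I$ and $I'\subsetneq I$ are both active. Then $I'$ lies at least $d$ generations below $I$, so
$$
\lambda^p<a_{I'}^p\le2^{-dp/2}E(\omega_I^p\mid\mathcal F_{I'}).
$$
Apply Doob's maximal inequality to the martingale $u\mapsto E(\omega_I^p\mid\mathcal F_u)$. On $\{I\text{ active}\}$ it gives
$$
P(I\text{ is not terminal}\mid\mathcal F_I)\le2^{-dp/2}(b_I/\lambda)^p\le1/(2L). \tag{13}
$$
The expected number of active intervals is therefore at most $2ET$.

Next, let $y$ be $\mathcal F_I$-measurable. On $\{I\text{ active}\}$ we have
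$$
P(|\xi_I-y|>\lambda/16\mid\mathcal F_I)\ge1/L. \tag{14}
$$
When $|y-m_I|\le a_I/16$ this follows from (7). Otherwise the probability is at least $1/2$, because $m_I$ is a median.

Fix a nonrandom $x\in L^2[0,1]$, and for $I=(s,t]\in\mathcal D_{\le J}$ define
$$
\zeta_I=|I|^{-1/2}\langle\Pi_JM-x,1_I\rangle=\xi_I+|I|^{1/2}M_s-|I|^{-1/2}\langle x,1_I\rangle,
$$
$$
w_I=1\{I\text{ terminal}\}\Big(\frac1{4L}-1\{|\zeta_I|>\lambda/16\}\Big).
$$
The variable $w_I$ is $\mathcal F_t$-measurable and vanishes unless $I$ is active. When $I$ is active, (13) and (14) give
$$
E(e^{w_I}-1\mid\mathcal F_I)\le e^{1/(4L)}-1-\frac{1-e^{-1}}{2L}\le0 .
$$

Let $H_I=\exp(\sum_{I'\subseteq I}w_{I'})$, with $H_I=1$ on level $J+1$. If $I_-$ and $I_+$ are the left and right halves of $I$, then
$$
H_I=H_{I_-}H_{I_+}+e^{w_I}-1 .
$$
Indeed, either $w_I=0$, or $I$ is terminal and both factors equal one. Since $H_{I_-}$ is $\mathcal F_{I_+}$-measurable, induction from the finest level gives $E(H_I\mid\mathcal F_I)\le1$.

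By Bessel's inequality, the sum of $\zeta_I^2$ over the terminal intervals is at most $\|\Pi_JM-x\|^2$. Taking $I=(0,1]$ therefore yields the small-ball inequality
$$
E\exp\Big\{\frac T{4L}-\frac{256}{\lambda^2}\|\Pi_JM-x\|^2\Big\}\le1\qquad\text{for every }x\in L^2[0,1]. \tag{15}
$$

Let $\hat M$ be a randomized reconstruction of $\Pi_JM$, generated conditionally independently of $T$ given $\Pi_JM$. Then $\mathcal I((T,\Pi_JM);\hat M)=\mathcal I(\Pi_JM;\hat M)$. We use the Donsker–Varadhan inequality $E_\mu g\le \mathrm{KL}(\mu\|\mu')+\log E_{\mu'}e^g$. Take $\mu$ to be the joint law of $(T,\Pi_JM)$ and $\hat M$, $\mu'$ the product of these two marginals, and $g$ the exponent in (15). We obtain
$$
\frac{ET}{4L}\le\mathcal I(\Pi_JM;\hat M)+\frac{256}{\lambda^2}E\|\Pi_JM-\hat M\|^2 .
$$
Taking the infimum over $\hat M$ and adding the $d$ residue classes gives
$$
E\#\{I\in\mathcal D_{\le J}:\ I\text{ good},\ \lambda<a_I\le2\lambda\}\le CR_{\Pi_JM}(\lambda).
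$$
Multiply by $F(2\lambda)$ and sum over $\lambda\in2^{\mathbb Z}$. The zero reconstruction gives $R_{\Pi_JM}(\lambda)\le\lambda^{-2}$, so the terms with $\lambda>1$ total at most $CF(1)$. The lemma now follows from (9). ∎

The third lemma does not use the martingale property. It combines tree coding, as in Cohen, Dahmen, Daubechies and DeVore (2001), with random rounding in the manner of Maurey (see Pisier, 1981). We set $\Pi_\infty x=x$.

**Lemma 3** *Fix a dictionary $\phi$, $J\le\infty$, $\lambda>0$ and $K=2^k\ge2$. There is a probability $\pi$ on a countable subset of the range of $\Pi_J$ with the following property. For every càdlàg $x$ and every expansion $x=\sum c_i\phi_i$,*
$$
\begin{aligned}
\inf_z\Big\{\log\frac1{\pi(z)}+\frac{\|\Pi_Jx-z\|^2}{\lambda^2}\Big\}\le{}&3+\sum_{I\in\mathcal D_{<J}}\Big[3\cdot1\{\omega_I>K\lambda\}+\frac{\omega_I^2}{\lambda^2}1\{\omega_I\le\lambda/K\}\Big]\\
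&+C\log K\sum_i\log\Big(1+\frac{c_i^2}{\lambda^2}\Big),
\end{aligned}\tag{16}
$$
*where $\omega_I=\omega_I(x)$. Consequently, for any càdlàg process $Z$,*
$$
S_R(\Pi_JZ)\le CF(1)+C(K^{-\tau}+K^{p-2})\sum_{I\in\mathcal D_{<J}}EF(\omega_I(Z))+C\log K\;E\Gamma_F(Z;\phi). \tag{17}
$$

**Proof.** A tree is a finite, possibly empty, set $\mathcal T\subset\mathcal D_{<J}$ that contains the ancestors of its elements. Traversing a tree gives a prefix code with $2|\mathcal T|+1$ bits. Hence there is a distribution on trees that gives $\mathcal T$ probability at least $2^{-2|\mathcal T|-1}$.

Given $\mathcal T$, retain $I\in\mathcal D_{<J}$ if its level is less than $4k$, or if its ancestor $4k$ generations above belongs to $\mathcal T$. Let $\Pi_{\mathcal T}$ be the projection onto the span of $1$ and the retained $h_I$. Its rank is at most $K^4(1+|\mathcal T|)$. Put $v_i=\|\Pi_{\mathcal T}\phi_i\|^2$. The dictionary property gives
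$$
v_i\le1,\qquad\sum_iv_i\le K^4(1+|\mathcal T|).
$$

Draw independent integers $k_i$ with $P(k_i=m)=v_i/(8K^4m^4)$ for $m\neq0$. Then
$$
P(k_i=0)\ge1-v_i/(2K^4)\ge\exp(-v_i/K^4),
$$
and almost surely only finitely many $k_i$ are nonzero. Let $\pi$ be the law, over both the tree and the integers, of
$$
z=\lambda\sum_{i:\,v_i>0}k_iv_i^{-1/2}\,\Pi_{\mathcal T}\phi_i .
$$
The function $z$ associated with $\mathcal T$ and $(k_i)$ satisfies
$$
\log\frac1{\pi(z)}\le3(1+|\mathcal T|)+\sum_{i:\,k_i\ne0}\log\frac{8K^4k_i^4}{v_i}. \tag{18}
$$

For the given $x$, take $\mathcal T=\{I\in\mathcal D_{<J}:\omega_I>K\lambda\}$. This is a tree, because $x$ is bounded and $\omega_I$ increases with $I$. An interval of $\mathcal D_{<J}$ that is not retained has $\omega_I\le2^{-2k}K\lambda=\lambda/K$. Hence
$$
\|\Pi_Jx-\Pi_{\mathcal T}x\|^2\le\sum_{I\in\mathcal D_{<J}}\omega_I^21\{\omega_I\le\lambda/K\}.
$$

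We find suitable integers by a separate randomization. Put $y_i=|c_i|/\lambda$. If $y_i\le1$ or $v_i=0$, set $k_i=0$. For the finitely many other indices, round $c_iv_i^{1/2}/\lambda$ to a neighboring integer, independently and without bias. Then
$$
E\|\Pi_{\mathcal T}x-z\|^2=\Big\|\Pi_{\mathcal T}\sum_{y_i\le1}c_i\phi_i\Big\|^2+\lambda^2\sum_i\operatorname{Var}(k_i)\le\lambda^2\sum_i\min(1,y_i^2).
$$
For a rounded index, $|k_i|\le2y_i$ and $P(k_i\ne0)=\min(1,y_iv_i^{1/2})$. Since $\min(1,u)\log(1/u)\le1/e$ for all $u>0$,
$$
\min(1,y_iv_i^{1/2})\log(1/v_i)\le2\log y_i+1 .
$$
The expectation of the sum in (18) is therefore at most $\sum_{y_i>1}\{\log(128K^4)+6\log y_i+1\}$. Some realization does at least as well as the expectation of the total cost. Together with Pythagoras' theorem, this proves (16).

Now choose a nearly minimizing $z$ as a measurable function of $Z$. Its entropy is at most $E\log\{1/\pi(z)\}$. Hence $R_{\Pi_JZ}(\lambda)$ is at most the expectation of the left side of (16). By (4), for $u>0$ and sums over $\lambda\in2^{\mathbb Z}$,
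$$
\sum_{\lambda<u/K}F(\lambda)\le CK^{-\tau}F(u),\qquad
\sum_{\lambda\ge Ku}F(\lambda)\frac{u^2}{\lambda^2}\le CK^{p-2}F(u),
$$
$$
\sum_\lambda F(\lambda)\log(1+u^2/\lambda^2)\le CF(u).
$$
Multiply (16) by $F(\lambda)$ and sum over dyadic $\lambda\le1$. Taking the infimum over expansions and then expectations gives (17). ∎

**Proof of Theorem 1.** We start with the martingale part. Let $U=\sup_JU_J$. By (4) and (5),
$$
S_\omega(M)\le U,\qquad S_q(M)\le CU .
$$
Using the Haar basis as the dictionary gives $S_*(M)\le U+F(1)$. Using it in (17), with $K=2$ and $J=\infty$, gives $S_R(M)\le C\{U+F(1)\}$.

Conversely, (8) bounds $U$ by $C\{S_q(M)+F(1)\}$. Projecting a reconstruction shows that $S_R(\Pi_JM)\le S_R(M)$, so Lemma 2 bounds $U$ by $C\{S_R(M)+F(1)\}$. For any dictionary, Lemmas 2 and 3 give
$$
U_J\le CF(1)+C(K^{-\tau}+K^{p-2})U_J+C\log K\;E\Gamma_F(M;\phi).
$$
Choose $K$ so that the coefficient of $U_J$ on the right is at most $1/2$. Since $U_J<\infty$, we conclude that
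$$
U\le C\{S_*(M)+F(1)\}\le C\{S_\omega(M)+F(1)\}.
$$
Thus $S_\omega,S_q,S_*,S_R$ are comparable for $M$, up to the additive term $F(1)$.

Next consider $A$. Let $V_I$ be its variation on $I$. Both $\omega_I(A)$ and $q_I(A)$ are at most $|I|^{1/2}V_I$. By (4) and Hölder's inequality,
$$
\sum_{I\in\mathcal D_j}F(2^{-j/2}V_I)\le2^{j(1-3\tau/2)}F(V).
$$
This is summable over $j$, and $|\langle A,1\rangle|\le V$. Using the Haar basis as above, we find that all four quantities for $A$ are at most $C\{F(1)+EF(V)\}$.

Each of the four quantities is unchanged by a change of sign and satisfies $S(Z+Z')\le C\{S(Z)+S(Z')\}$. For $S_\omega$ and $S_q$ this follows from the triangle inequality. For $S_*$, take the union of two dictionaries divided by $\sqrt2$. For $S_R$, add independently randomized reconstructions, which gives $R_{Z+Z'}\le2R_Z+2R_{Z'}$. Applying this to $X=M+A$ and $M=X-A$ transfers the comparisons to $X$.

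Finally, $S_\theta\le S_\omega$ and $S_*\le S_\theta+EF(|\langle X,1\rangle|)$. The last term is at most $C\{F(1)+EF(V)\}$. ∎

**Proof of Theorem 2.** We use two standard facts.

- A semimartingale remains a semimartingale under an absolutely continuous change of probability (Protter, 2005, Chapter II, Theorem 2). Its quadratic variation, being a limit in probability, is unchanged.
- For any semimartingale on $[0,1]$, there is an equivalent probability under which it is the sum of a square-integrable martingale and a process of integrable variation (Dellacherie and Meyer, 1982, Chapter VII, Theorem 58). A further density proportional to $e^{-|X_0|}$ makes the initial value integrable.

Take $F(u)=u^\tau$ and choose $p$ as in (A2). For $K<\infty$, let $\Omega_K$ be either $\{\Gamma_F(X;\phi)\le K\}$ or $\{\sum q_I^\tau\le K\}$, and suppose $P(\Omega_K)>0$.

By the two facts, there is a probability $P'$ equivalent to $P(\cdot\mid\Omega_K)$ under which a positive multiple of $X$ satisfies (A1) and $V$ is integrable. Under $P'$, either $S_*$ or $S_q$ is finite. By Theorem 1, so are $S_q$, $S_\theta$ and $S_\omega$. Hence all three series converge $P$-almost surely on $\Omega_K$.

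Let $K\to\infty$ through the integers. To complete the equalities, note that the Haar basis is a dictionary and $|\theta_I|\le\omega_I$. ∎

**Proof of Theorem 3.** We use the classical device of random signs; compare Donoho (1993). Let $\psi$ be a compactly supported, continuously differentiable orthonormal wavelet. For $j\ge j_0$, at least $2^{j-1}$ of the functions $\psi_{jk}$ are supported in $[0,1]$. Summing over these, put
$$
f=\sum_{j\ge j_0}\sum_k\pm\,w_j\psi_{jk},\qquad w_j=j^{-3/2}2^{-3j/2},
$$
with independent symmetric signs. The $j$th layer has derivative $O(j^{-3/2})$. So $f$ is continuously differentiable and $f(0)=0$.

Let $c_i=\langle f,\phi_i\rangle$ and $d_i^2=Ec_i^2=\sum_{j,k}w_j^2\langle\psi_{jk},\phi_i\rangle^2$. Since $\sum_{j,k}\langle\psi_{jk},\phi_i\rangle^2\le1$, concavity of the cube root and Parseval's identity give
$$
\sum_id_i^{2/3}\ge\sum_i\sum_{j,k}w_j^{2/3}\langle\psi_{jk},\phi_i\rangle^2\ge\sum_{j\ge j_0}\frac1{2j}=\infty .
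$$
The Paley–Zygmund inequality gives $P(|c_i|\ge d_i/2)\ge3/16$. If $\sum|c_i|^{2/3}$ were almost surely finite, it would be bounded by a constant $K$ on an event of probability at least $15/16$. Integrating over that event would give $K\ge\frac18\sum(d_i/2)^{2/3}=\infty$. Hence $\sum|c_i|^{2/3}=\infty$ for some choice of signs, which we now fix.

Let $T$ be standard exponential, and put
$$
X_t=f(t\wedge T)-f'(T)1\{T\le t\}.
$$
This is the integral of $f'$ with respect to the martingale $t\wedge T-1\{T\le t\}$, so it is a bounded martingale. On $\{T>1\}$ it equals $f$ and has zero quadratic variation. ∎

**Proof of Theorem 4.** The statement is unchanged when $X$ and $\eta$ are multiplied by a common positive constant, so we may assume (A1). Choose $\tau\in(2/3,\gamma)$, and then $p$ as in (A2). The functions
$$
F_\lambda(u)=\min\{(u/\lambda)^\tau,(u/\lambda)^p\}
$$
satisfy (A2). Constants $C$ now depend only on $\gamma$, while $O(\cdot)$ and $o(\cdot)$ terms may depend on $\eta$ and the law of $X$. Since $\tau<\gamma<p$,
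$$
\sum_{u\in2^{\mathbb Z}}F_\lambda(u)u^{-\gamma}\le C\lambda^{-\gamma},\qquad F_\lambda(1)+EF_\lambda(V)=O(\lambda^{-\tau})=o(\lambda^{-\gamma}). \tag{19}
$$

*Step 1: two consequences of Theorem 1.* We claim that
$$
\limsup_{\lambda\to0}\lambda^\gamma E\sum_IF_\lambda(\omega_I)\le C\kappa_\gamma,\qquad
\kappa_\gamma\le C\limsup_{\lambda\to0}\lambda^\gamma R_X(\lambda). \tag{20}
$$
For the first bound, suppose $\kappa_\gamma<\kappa'<\infty$. Then $EN(u)\le\kappa'u^{-\gamma}$ for $u$ below some $u_0$. Also, $EN(u)\le2u^{-2}E[X]((0,1])$ for all $u$. By (19),
$$
E\sum_IF_\lambda(q_I)\le\sum_{u\in2^{\mathbb Z}}F_\lambda(2u)EN(u)\le C\kappa'\lambda^{-\gamma}+O(\lambda^{-\tau}).
$$
Now apply Theorem 1 and let $\kappa'\downarrow\kappa_\gamma$.

For the second bound, Theorem 1 gives
$$
EN(\lambda)\le E\sum_IF_\lambda(q_I)\le C\sum_{j\ge0}F_\lambda(2^{-j})R_X(2^{-j})+O(\lambda^{-\tau}).
$$
Each fixed term of the last sum is $O(\lambda^{-\tau})$, since $R_X$ is finite. Applying (19) to the terms with large $j$ proves the claim.

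We also need to control discretization. Put $D_n=\sum_{I\in\mathcal D_J}\omega_I^2$. Doob's inequality and (A3) give $ED_n=O(1/n)$. Identify vectors in $\mathbb R^n$ with step functions on $\mathcal D_J$, so that the Euclidean norm satisfies $|\cdot|^2=n\|\cdot\|^2$. For $x=(X_{i/n})_{i\le n}$,
$$
\|X-x\|^2\le D_n,\qquad\|X-\Pi_JX\|^2\le D_n,\qquad\sum_{i=2}^n(x_i-x_{i-1})^2\le nD_n. \tag{21}
$$

*Step 2: lower bound for the Bayes risk.* We bound information by cumulative risk, as in Haussler and Opper (1997). Let $\mathcal I_n$ be the mutual information between the path and the sample of size $n$. Then $\mathcal I_1\le EX_1^2/(2\eta^2)$.

Doubling the sample adds one observation at the midpoint of each cell of $\mathcal D_J$. Predict the price at each midpoint by the cell average of $E(X\mid Y_1,\dots,Y_n)$. The total expected squared prediction error is at most $2n(r_n+ED_n)$.

Conditional mutual information is at most the expected Kullback–Leibler divergence from any predictive distribution based on the old data. Taking independent normal distributions with variance $\eta^2$, centered at the predictions, we obtain
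$$
\mathcal I_{2n}\le\mathcal I_n+\lambda_n^{-2}(r_n+ED_n).
$$
Suppose $r_n\le r'\lambda_n^{2-\gamma}$ for all large $n$. Summing a geometric series gives
$$
R_X(\lambda_n)\le\mathcal I_n+\lambda_n^{-2}r_n\le Cr'\lambda_n^{-\gamma}+O(\log n).
$$
The function $R_X$ is nonincreasing and $\lambda_{2n}=\lambda_n/\sqrt2$. Hence (20) implies $\kappa_\gamma\le Cr'$. This proves the lower bound for $r_n$, and therefore for every estimator.

*Step 3: tree thresholding.* The oracle inequality needed here is of standard type (Birgé and Massart, 2001). We give a proof because the variance is estimated.

Condition on $X$ and fix a partition $\mathcal P$. Let $x_{\mathcal P}$ be the projection of $x$ onto the step functions of $\mathcal P$. Let $\Pi_{\mathcal P,\mathcal P'}$ project onto the sum of the step function spaces of $\mathcal P$ and $\mathcal P'$. The definition of $\hat{\mathcal P}$ gives
$$
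|\hat X_n-x|^2+96\hat\eta^2|\hat{\mathcal P}|\le|x_{\mathcal P}-x|^2+96\hat\eta^2|\mathcal P|+2\,\varepsilon\cdot(\hat X_n-x_{\mathcal P}).
$$
Applying $2ab\le4a^2+b^2/4$ to the last term yields
$$
\tfrac12|\hat X_n-x|^2\le\tfrac32|x_{\mathcal P}-x|^2+96\hat\eta^2|\mathcal P|+\big\{4|\Pi_{\mathcal P,\hat{\mathcal P}}\,\varepsilon|^2-96\hat\eta^2|\hat{\mathcal P}|\big\}.
$$

On $\{\hat\eta^2\ge\eta^2/2\}$, the term in braces is at most $16\eta^2\Xi$, where
$$
\Xi=\max_{\mathcal P'}\Big(\frac{|\Pi_{\mathcal P,\mathcal P'}\,\varepsilon|^2}{4\eta^2}-3|\mathcal P'|\Big)_+ .
$$
There are at most $4^m$ partitions with $m$ cells. The chi-squared moment generating function gives
$$
Ee^\Xi\le1+\sum_{m\ge1}4^m2^{(m+|\mathcal P|)/2}e^{-3m}\le1+2^{|\mathcal P|/2},
$$
so $E\Xi\le|\mathcal P|$.

On the complementary event, the term in braces is at most $4|\varepsilon|^2$. By Anderson's inequality, the probability of this event is largest when $x=0$. In that case it is at most $Ce^{-cn}$, by concentration of Gaussian quadratic forms. By the Cauchy–Schwarz inequality, this event contributes at most $C\eta^2$.

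Since $|\mathcal P|\le n$, (21) also gives $E(\hat\eta^2\mid X)|\mathcal P|\le\eta^2|\mathcal P|+nD_n$.

Now obtain $\mathcal P$ by splitting exactly those $I\in\mathcal D_{<J}$ with $\omega_I>\lambda_n$. Then $|\mathcal P|\le1+\#\{I:\omega_I>\lambda_n\}$, and (21) gives
$$
\|x_{\mathcal P}-x\|^2\le CD_n+C\sum_I\omega_I^21\{\omega_I\le\lambda_n\}.
$$
Combining these bounds and using $\min(1,u^2)\le F_1(u)$, we obtain
$$
E\|\hat X_n-X\|^2\le C\lambda_n^2E\sum_IF_{\lambda_n}(\omega_I)+O(1/n).
$$
By (20), this proves the upper bound for $\hat X_n$, and therefore for $r_n$.

*Step 4: the filter.* Let $P_x$ be the law of (3), and let $P_\pi=\sum_z\pi(z)P_z$. For a fixed signal $x$ and a prior with finite second moment, the mismatched filtering identity (Weissman, 2010) states that
$$
\int_0^nE_x(g_u-x_{\lceil u\rceil})^2\,du=2\eta^2\,\mathrm{KL}(P_x\|P_\pi).
$$
Our prior has a finite second moment, because it involves finitely many trees and coefficients and each $k_i$ has finite variance. Since $P_\pi\ge\pi(z)P_z$ for every $z$, Jensen's inequality gives
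$$
E_x\|\tilde X_n-x\|^2\le2\lambda_n^2\inf_z\Big\{\log\frac1{\pi(z)}+\frac{\|x-z\|^2}{2\lambda_n^2}\Big\}.
$$
Apply (21), and then (16) to the Haar expansion of $X$. As $\log(1+u^2)\le CF_1(u)$, this yields
$$
E\|\tilde X_n-X\|^2\le C\lambda_n^2E\sum_IF_{\lambda_n}(\omega_I)+O(\lambda_n^{2-\tau}).
$$
Another application of (20) completes the proof. ∎

**Proof of Corollary 1.** The Cauchy–Schwarz inequality gives $q_I\ge\int_I|\sigma_t|dt$. Every level therefore contributes at least $\int_0^1|\sigma_t|dt$ to $\sum q_I$, and the first assertion follows from Theorem 2.

For the second, let $f_j(t)=[X](I)/|I|$ for $t\in I\in\mathcal D_j$. By Lebesgue's differentiation theorem, $f_j\to\sigma^2$ almost everywhere. For each path the functions $f_j^{1/2}$ are bounded in $L^2[0,1]$. Hence
$$
\sum_{I\in\mathcal D_j}q_I=\int_0^1f_j^{1/2}\,dt\to\int_0^1|\sigma_t|\,dt .
$$
At depth $d$ below an interval $G$, at most $\min(2^d,2^{-d}q_G^2/\lambda^2)$ intervals have $q_I>\lambda$. Summing over $d$ gives the Birman–Solomyak bound $4q_G/\lambda$. Thus, for every $j$,
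$$
\lambda N(\lambda)\le\lambda(2^j-1)+4\sum_{G\in\mathcal D_j}q_G .
$$
The case $j=0$ supplies an integrable majorant. Letting $\lambda\to0$ and then $j\to\infty$, the reverse Fatou lemma gives the upper bound.

For the lower bound, write
$$
\lambda N(\lambda)=\int_0^1\lambda\sum_j2^j1\{2^j<f_j(t)^{1/2}/\lambda\}\,dt .
$$
The lower limit of the integrand is at least $|\sigma_t|/2$ almost everywhere, so Fatou's lemma applies. ∎

**Proof of Corollary 2.** For $\beta<\beta'<2$, Condition (A4) implies $\sum_u|\Delta X_u|^{\beta'}<\infty$ almost surely. Since $[X](I)^{\beta'/2}\le\sum_{u\in I}|\Delta X_u|^{\beta'}$, Hölder's inequality gives, for $\tau\le1$,
$$
\sum_{I\in\mathcal D_j}q_I^\tau\le2^{j(1-\tau/2-\tau/\beta')}\Big(\sum_u|\Delta X_u|^{\beta'}\Big)^{\tau/\beta'}.
$$
Note that $1/\gamma=1/2+1/\beta$. The bound is therefore summable when $\tau>\gamma$ and $\beta'$ is close to $\beta$.

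For small $|I|$, the conditional probability given $\mathcal F_I$ that $I$ contains a jump of absolute size greater than $|I|^{1/\beta}$ is at least $1-e^{-c_1}$. Such a jump implies $q_I^\gamma>|I|$. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, almost surely this occurs for a fixed positive fraction of the intervals on every sufficiently fine level. Hence $\sum q_I^\gamma=\infty$. Since $\gamma\in(2/3,1)$, Theorem 2 gives both sparsity assertions. The same probability bound, applied at a level with $2^j$ just below $\lambda^{-\gamma}$, gives $\kappa_\gamma>0$.

Finally, assume (A3). Treating jumps above and below $x$ separately gives $P([X](I)>x^2)\le C|I|x^{-\beta}$ for $x\le x_0$, where $C$ now depends on the constants in (A4). Take $x=\lambda2^{j/2}$. A level with $x\le x_0$ contributes at most $\min\{2^j,C(\lambda2^{j/2})^{-\beta}\}$ to $EN(\lambda)$, and these terms sum to $O(\lambda^{-\gamma})$. Any other level contributes at most $E[X]((0,1])/(\lambda^22^j)$, and these terms sum to $O(1)$. Hence $\kappa_\gamma<\infty$. ∎
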